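\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\XX{\mathbb{X}}
\def\B{\mathbb{B}}
\def\Sy{\mathbb{S}}
\def\CC{\mathcal{C}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\kk{\kappa}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{\bf One dual certificate for strong minima: optimal constants and applications to nuclear norm minimization}
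\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} Fadili, Nghia, and Phan proved that one dual certificate suffices to decide whether a solution of a nuclear norm minimization problem is strong. We show that one certificate also determines the modulus of quadratic growth up to an explicit factor. For $n_1\times n_2$ matrices with $n_1\le n_2$, the analytic center of the certificate set loses at most the factor $n_1-q+1$, where $q$ is the least number of unit singular values of a certificate. This constant is optimal. With $m$ measurements, some certificate loses at most $6\sqrt{2m}$, and this order is optimal too. We extend the single-certificate characterization to convex costs that need not be second order regular. For parabolically regular costs, the optimal factor is one plus the dimension of the certificate set. Finally, for every linear operator and every rank, strong solutions are dense among unique solutions, and unique, strong, and sharp minima coincide at almost every matrix of that rank.}
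\end{quote}

\section{Introduction}

A minimizer is strong when the cost grows at least quadratically as one moves away from it in the feasible set. This property underlies many results in sensitivity and convergence analysis \cite{BS00,CDZ17}, and the growth constant enters the resulting estimates. Second order theory describes strong minima under second order regularity \cite{BCS99,BS00} or parabolic regularity \cite{MS20}. Its conditions have a minimax form, in which each critical direction is tested with its own Lagrange multiplier. A maximin condition, with one multiplier for all directions, is easier to use. This paper determines how much is lost in passing from the first form to the second.

Our main example is the \emph{nuclear norm minimization problem}
\begin{equation}\label{NNM}
\min_{X\in\R^{n_1\times n_2}}\quad\|X\|_*\quad\mbox{subject to}\quad\Phi X=M_0,
\end{equation}
where $n_1\le n_2$ and $\Phi:\R^{n_1\times n_2}\to\R^m$ is linear. Let $X_0$ be a solution, $\Delta=\Img\Phi^*\cap\partial\|X_0\|_*$ its set of \emph{dual certificates}, and $\B$ the spectral unit ball. The main theorem of Fadili, Nghia, and Phan \cite[Theorem~5.2]{FNP23} says that $X_0$ is strong exactly when some $Y\in\Delta$ satisfies
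\begin{equation}\label{test}
\Ker\Phi\cap T_{N_\B(Y)}(X_0)=\{0\}.
\end{equation}
One may take any $Y\in\Delta$ whose number $p(Y)$ of unit singular values has the least possible value, denoted by $q$. For other convex costs, \cite[Theorem~3.5]{FNP23} gives a condition involving all multipliers. It assumes second order regularity and a quadratic growth condition for every subgradient.

Later papers use related cone conditions for solution uniqueness \cite{FNP24}, stable recovery \cite{NPV24}, and isolated calmness \cite{NP26,NPVV26}. Those characterizations are qualitative. To our knowledge, the size of the gap between minimax and maximin, an issue raised in \cite[Section~2]{FNP23}, has not been determined. We address three questions. 1.~How much of the growth modulus can one certificate detect? 2.~Which properties of the cost does a single-certificate characterization require? 3.~How far is \eqref{test} from characterizing exact recovery itself?

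\medskip
{\bf Our contribution.} Let $\kk$ be the modulus of quadratic growth at the solution. Let $\kk(Y)\le\kk$ be the modulus certified by $Y$, that is, the minimum over unit critical directions of the second subderivative for $Y$. In this notation, the theorem of \cite{FNP23} says that $\kk>0$ implies $\kk(Y)>0$ for a suitable $Y$. Our main result, Theorem~\ref{main}, strengthens this to
\begin{equation}\label{intro}
\kk(Y_a)\le\kk\le(n_1-q+1)\,\kk(Y_a)\qquad\mbox{and}\qquad\kk\le6\sqrt{2m}\,\max_{Y\in\Delta}\kk(Y).
\end{equation}
Here $Y_a$ is the analytic center of $\Delta$, which solves an explicit convex problem. No choice of certificate gives a smaller constant in the first estimate, even when $X_0$ has rank one. The second estimate does not depend on the size of the matrices, and its order $\sqrt m$ is optimal.

Before that, in Section~3, we treat an extended-real-valued convex cost under polyhedral constraints. We bound $\kk$ from both sides through one multiplier, without any second order assumption. This gives a single-certificate version of \cite[Theorem~3.5]{FNP23} under weaker hypotheses, imposed at one subgradient only. For parabolically regular costs, the centroid of $\Delta$ loses at most the factor $\dim\Delta+1$, which is optimal in that class.

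Section~5 concerns the role of strong minima in exact recovery, which the introduction of \cite{FNP23} poses as an open topic. For every $\Phi$, each uniquely recovered matrix is a limit of strongly recovered matrices of the same rank. Hence \eqref{test} characterizes uniqueness outside a lower-dimensional part of the recoverable set. Moreover, the sufficient conditions of Cand\`es and Recht \cite{CR09} are necessary at almost every matrix of a given rank.

\section{Preliminaries}

Let $\XX$ be a Euclidean space, identified with its dual. The tangent and normal cones to a closed convex set $S$ are denoted by $T_S$ and $N_S$. A minimum or infimum over the empty set is $+\infty$. Let $g:\XX\to\R\cup\{+\infty\}$ be proper, l.s.c., and convex, and let $v\in\partial g(x_0)$.

\begin{Definition}[Subderivatives \cite{RW98}]
The subderivative, the second subderivative, and, when $dg(x_0)(w)$ is finite, the parabolic subderivative of $g$ are
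\begin{align*}
dg(x_0)(w)&=\liminf_{t\downarrow0,\,w'\to w}\frac{g(x_0+tw')-g(x_0)}{t},\\
d^2g(x_0|v)(w)&=\liminf_{t\downarrow0,\,w'\to w}\frac{g(x_0+tw')-g(x_0)-t\la v,w'\ra}{t^2/2},\\
d^2g(x_0)(w|z)&=\liminf_{t\downarrow0,\,z'\to z}\frac{g(x_0+tw+\frac12t^2z')-g(x_0)-t\,dg(x_0)(w)}{t^2/2}.
\end{align*}
\end{Definition}

The function $d^2g(x_0|v)$ is l.s.c., and it can be finite only where $dg(x_0)(w)=\la v,w\ra$. For such $w$, the definitions give
\begin{equation}\label{par}
0\le d^2g(x_0|v)(w)\le d^2_{\rm par}g(x_0|v)(w):=\inf_z\big\{d^2g(x_0)(w|z)-\la v,z\ra\big\}.
\end{equation}
We call $g$ \emph{parabolically regular} at $x_0$ for $v$ if the second inequality is an equality for all these $w$. A finite convex function that is second order regular at $x_0$ has this property for every $v\in\partial g(x_0)$ \cite[Proposition~3.103]{BS00}.

The \emph{quadratic growth condition} at $x_0$ for $v$ asks that, for some $c>0$ and all $x$ near $x_0$,
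\[
g(x)-g(x_0)-\la v,x-x_0\ra\ge c\,[\dist(x;\partial g^*(v))]^2.
\]
Here $\partial g^*(v)$ is the zero set of the left-hand side. By \cite[Lemma~3.2]{FNP23}, this condition implies
\begin{equation}\label{ker}
\{w\mid d^2g(x_0|v)(w)=0\}=T_{\partial g^*(v)}(x_0).
\end{equation}

The position of a multiplier will be measured by a form of Minkowski's asymmetry coefficient.

\begin{Definition}[Asymmetry]
Let $\Delta$ be a compact convex set and $v\in\ri\Delta$. We denote by $s(v)$ the least $s\ge1$ such that $\max_\Delta\ell\le s\,\ell(v)$ for every affine function $\ell$ that is nonnegative on $\Delta$.
\end{Definition}

There is $\ve>0$ with $v-\ve(\Delta-v)\subset\Delta$, and evaluating $\ell$ on this set gives $s(v)\le1+1/\ve<\infty$. If $\Delta$ has dimension $d\ge1$ and centroid $v_c$, the Minkowski--Radon theorem \cite{BF87} states that $v_c-\frac1d(\Delta-v_c)\subset\Delta$. Therefore
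\begin{equation}\label{mink}
s(v_c)\le\dim\Delta+1,
\end{equation}
which also holds trivially when $\Delta$ is a point.

We next recall some facts about $g=\|\cdot\|_*$. Matrices carry the Frobenius inner product, and $\|Y\|$ is the spectral norm. After an orthogonal change of bases, a matrix $X_0$ of rank $r\ge1$, its subgradients $Y$, and a direction $W$ take the forms
\begin{equation}\label{blocks}
X_0=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
Y=\begin{pmatrix}I_r&0\\0&Z\end{pmatrix}\ \mbox{ with }\|Z\|\le1,\qquad
W=\begin{pmatrix}A&B\\C&D\end{pmatrix},
\end{equation}
where $\Sigma=\Diag(\sigma_1,\dots,\sigma_r)\succ0$. Consequently $dg(X_0)(W)=\Tr A+\|D\|_*$. For $Y\in\B$ we have
\begin{equation}\label{face}
\partial g^*(Y)=N_\B(Y)=\{X\mid\|X\|_*=\la Y,X\ra\}=U\Sy^{p(Y)}_+V^T,
\end{equation}
where the columns of $U$ and $V$ are orthonormal singular pairs of $Y$ for the singular value $1$; see \cite[Lemma~4.1]{FNP23}. As usual, $\Sy^p$ and $\Sy^p_+$ denote the symmetric and the positive semidefinite matrices. The nuclear norm satisfies the quadratic growth condition for every subgradient \cite{CDZ17,ZS17}.

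\section{Single-certificate characterizations for strong minima of convex problems with linear constraints}

Let $x_0\in\dom g$ be an optimal solution of
\begin{equation}\label{CO}
\min_{x\in\XX}\quad g(x)\quad\mbox{subject to}\quad\Phi x\in K,
\end{equation}
where $g$ is proper, l.s.c., and convex, $\Phi$ is linear, and $K$ is a convex polyhedron. Put $\Omega=\Phi^{-1}(K)$. In this section we assume that
\begin{equation}\label{CQ}
0\in{\rm int}\,(\dom g-\Omega),
\end{equation}
which is automatic when $g$ is finite. The certificate set and the critical cone are
\[
\Delta=\partial g(x_0)\cap\big(-N_\Omega(x_0)\big),\qquad\CC=\{w\in T_\Omega(x_0)\mid dg(x_0)(w)=0\}.
\]
For $v\in\Delta$ and $w\in T_\Omega(x_0)$ we have $dg(x_0)(w)\ge\la v,w\ra\ge0$. In particular, every certificate is orthogonal to $\CC$.

\begin{Definition}[Growth moduli]
The \emph{growth modulus} of \eqref{CO} at $x_0$ is
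\[
\kk=\liminf_{x\to x_0,\ x\in\Omega\setminus\{x_0\}}\frac{g(x)-g(x_0)}{\frac12\|x-x_0\|^2}\in[0,+\infty].
\]
The solution $x_0$ is \emph{strong} if $\kk>0$. For $v\in\Delta$ we set
\[
\kk(v)=\min_{w\in\CC,\,\|w\|=1}d^2g(x_0|v)(w),\qquad\kk_{\rm par}(v)=\inf_{w\in\CC,\,\|w\|=1}d^2_{\rm par}g(x_0|v)(w).
\]
\end{Definition}

The upper bound in the next lemma is a convex version of the classical necessary condition along parabolas \cite{BCS99,BS00}. We give a direct proof. The nonnegativity of $\ell$ is what will allow us to fix the multiplier.

\begin{Lemma}[Estimate along a parabola]\label{parab}
The set $\Delta$ is nonempty, compact, and convex. Let $w\in\CC$ be a unit vector and suppose that $a=d^2g(x_0)(w|z)<+\infty$. Then $\ell(v)=a-\la v,z\ra$ is nonnegative on $\Delta$, and $\kk\le\max_\Delta\ell$.
\end{Lemma}

\begin{proof}
We may assume $x_0=0$ and $g(0)=0$. The cone $P=T_\Omega(0)$ contains $\Omega$ and coincides with it near $0$. By convexity, $g\ge0$ on $P$. Consider the convex function
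\[
\vartheta(u)=\inf\{g(y)\mid y-u\in P\}.
\]
We have $\vartheta(0)=0$, and $0\in{\rm int}\dom\vartheta$ by \eqref{CQ}. So $\vartheta$ is finite and continuous near $0$. A vector $v$ lies in $\partial\vartheta(0)$ exactly when $g(y)\ge\la v,y-x\ra$ for all $y\in\XX$ and $x\in P$. Thus $\partial\vartheta(0)=\Delta$. This proves the first assertion and gives $\vartheta'(0;-z)=\max_{v\in\Delta}\la v,-z\ra$.

Choose $t_k\downarrow0$ and $z_k\to z$ such that $x_k=t_kw+\frac12t_k^2z_k$ satisfies $2g(x_k)/t_k^2\to a$. For $v\in\Delta$ we have $g(x_k)\ge\la v,x_k\ra=\frac12t_k^2\la v,z_k\ra$. Hence $a$ is finite and $\ell(v)\ge0$.

Fix $\beta>\vartheta'(0;-z)$. For some small $\ve>0$, the inequality $\vartheta<\ve\beta$ holds on a simplex having $-\ve z$ in its interior. For each vertex $u$ of the simplex, pick $y$ with $y-u\in P$ and $g(y)\le\ve\beta$. Convex combinations then provide such a $y$, in a fixed bounded set, for every $u$ in the simplex.

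Put $\theta_k=t_k^2/(2\ve)$ and $u_k=-\ve(1-\theta_k)z_k$. For large $k$ the point $u_k$ lies in the simplex, and we let $y_k$ be the associated point. Then
\[
x_k':=(1-\theta_k)x_k+\theta_ky_k=(1-\theta_k)t_kw+\theta_k(y_k-u_k)\in P.
\]
Since $\|x'_k\|/t_k\to1$, the point $x_k'$ is eventually feasible and nonzero. Convexity gives
\[
g(x_k')\le(1-\theta_k)g(x_k)+\tfrac12t_k^2\beta,
\]
so $\kk\le a+\beta$. It remains to let $\beta\downarrow\vartheta'(0;-z)$.
\end{proof}

Since $\Delta\ne\emptyset$, we have $\CC=\{w\in T_\Omega(x_0)\mid dg(x_0)(w)\le0\}$. Thus $\CC$ is a closed convex cone.

\begin{Theorem}[Two-sided estimate with one certificate]\label{gen}
We have $\kk(v)\le\kk$ for all $v\in\Delta$, and
\begin{equation}\label{sand}
\kk(v)\le\kk\le s(v)\,\kk_{\rm par}(v)\qquad\mbox{for all}\quad v\in\ri\Delta.
\end{equation}
In particular, if $g$ is parabolically regular at $x_0$ for the centroid $v_c$ of $\Delta$, then
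\begin{equation}\label{cent}
\kk(v_c)\le\kk\le(\dim\Delta+1)\,\kk(v_c).
\end{equation}
\end{Theorem}

\begin{proof}
For the lower bound we may suppose $\kk<\infty$. Take feasible points $x_0+t_kw_k$ realizing $\kk$, with $t_k\downarrow0$, $\|w_k\|=1$, and $w_k\to w$. Then $w\in T_\Omega(x_0)$ and $dg(x_0)(w)\le0$, so $w\in\CC$. Since $\la v,w_k\ra\ge0$ for $v\in\Delta$, we obtain
\begin{equation}\label{low}
d^2g(x_0|v)(w)\le\kk\qquad\mbox{for all}\quad v\in\Delta.
\end{equation}

For the upper bound, let $v\in\ri\Delta$ and let $w,z,\ell$ be as in Lemma~\ref{parab}. Then
\[
\kk\le\max_\Delta\ell\le s(v)\big[d^2g(x_0)(w|z)-\la v,z\ra\big].
\]
Taking the infimum over $z$ and $w$ gives \eqref{sand}. Estimate \eqref{cent} follows from \eqref{mink}.
\end{proof}

\begin{Corollary}[Geometric characterization with one certificate]\label{geo}
Let $\bar v\in\ri\Delta$ and $S=\partial g^*(\bar v)$. Then
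\begin{equation}\label{cap}
T_S(x_0)=\bigcap_{v\in\Delta}T_{\partial g^*(v)}(x_0).
\end{equation}
Suppose that $g$ satisfies the quadratic growth condition at $x_0$ for $\bar v$ and that one of the following holds:
\begin{itemize}
\item[{\rm(a)}] $g$ is parabolically regular at $x_0$ for $\bar v$;
\item[{\rm(b)}] $\liminf_{t\downarrow0}t^{-2}\dist(x_0+tw;S)<\infty$ for every $w\in T_S(x_0)$.
\end{itemize}
Then $x_0$ is a strong solution of \eqref{CO} if and only if $T_S(x_0)\cap\CC=\{0\}$.
\end{Corollary}

\begin{proof}
For $x\in S$, the affine function $v\mapsto g(x)-g(x_0)-\la v,x-x_0\ra$ is nonnegative on $\Delta$ and vanishes at $\bar v$. It therefore vanishes on $\Delta$. Thus $S\subset\partial g^*(v)$ for all $v\in\Delta$, which gives \eqref{cap}.

If $T_S(x_0)\cap\CC=\{0\}$, then \eqref{ker} and lower semicontinuity give $\kk\ge\kk(\bar v)>0$.

Conversely, let $w\in T_S(x_0)\cap\CC$ be a unit vector. Under (a), formula \eqref{ker} gives $d^2_{\rm par}g(x_0|\bar v)(w)=0$. Under (b), there are $t_k\downarrow0$ and $z_k\to z$ with $x_0+t_kw+\frac12t_k^2z_k\in S$. At these points $g$ equals $g(x_0)+\frac12t_k^2\la\bar v,z_k\ra$, so again $d^2_{\rm par}g(x_0|\bar v)(w)=0$. In both cases \eqref{sand} yields $\kk=0$.
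\end{proof}

\begin{Remark}
In \cite[Theorem~3.5]{FNP23}, the cost is finite, is second order regular, and satisfies the quadratic growth condition for all subgradients at $x_0$. The criterion there uses the intersection in \eqref{cap}. That theorem is therefore contained in case (a). Case (b) replaces regularity of $g$ by a property of the single set $S$. It holds, for instance, whenever $S$ is polyhedral.
\end{Remark}

\begin{Example}[The constant $\dim\Delta+1$ is optimal]\label{simplex}
For $w,u\in\R^{d+1}$, let
\[
g(w,u)=\lambda_{\max}\big(\Diag u+\tfrac12ww^T\big)=\max_{\|\xi\|=1}\Big\{\sum_i\xi_i^2u_i+\tfrac12\la\xi,w\ra^2\Big\},
\]
and impose the constraint $u=0$. This function is convex. It is second order regular, being the composition of $\lambda_{\max}$ with a smooth map \cite[Section~3.3]{BS00}. Since $g(w,0)=\frac12\|w\|^2$, we have $\kk=1$ at the origin.

From $dg(0)(w,u)=\max_iu_i$ we see that $\Delta$ consists of the vectors $v=(0,\lambda)$ with $\lambda$ in the unit simplex. So $\dim\Delta=d$. The identity $g(te_i,-\frac12t^2e_i)=0$ gives
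\[
\kk(v)\le\kk_{\rm par}(v)\le\min_i\lambda_i\le\frac1{d+1}\qquad\mbox{for every}\quad v\in\Delta.
\]
\end{Example}

\begin{Example}[Quadratic growth alone is not enough]
Let $g(x,y)=(\max\{|x|^{4/3}-y,0\})^{3/2}$ on $\R^2$, with the constraint $y=0$. This function is convex and differentiable. At the origin, $\Delta=\{0\}$ and $S=\{y\ge|x|^{4/3}\}$. The quadratic growth condition holds because $g\ge\dist(\cdot;S)^{3/2}$. The origin is a strong solution since $g(x,0)=x^2$, and yet $(1,0)\in T_S(0)\cap\CC$. So the alternative ``(a) or (b)'' cannot be deleted from Corollary~\ref{geo}.
\end{Example}

\section{Quantitative characterizations for strong minima of nuclear norm minimization problems}

Let $g=\|\cdot\|_*$ and let $X_0\ne0$ be an optimal solution of \eqref{NNM}, written as in \eqref{blocks}. The sets of Section~3 become
\[
\Delta=\Img\Phi^*\cap\partial\|X_0\|_*,\qquad\CC=\{W\in\Ker\Phi\mid\Tr A+\|D\|_*=0\}.
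\]
Put $q=\min_{Y\in\Delta}p(Y)$ and $d=\dim\Delta$. Since $\la Y,X_0\ra=\|X_0\|_*\neq0$ on $\Delta\subset\Img\Phi^*$, we have $d+1\le m$.

Let $b_i^T$ be the rows of $B$ and $c_i$ the columns of $C$. Define
\[
\alpha(A)=\sum_{i<j}\frac{(A_{ij}-A_{ji})^2}{\sigma_i+\sigma_j},\qquad M(Y)=\begin{pmatrix}I&-Z\\-Z^T&I\end{pmatrix}\succeq0,
\]
and
\begin{equation}\label{Q}
Q_Y(W)=\alpha(A)+\sum_{i=1}^r\frac1{\sigma_i}\begin{pmatrix}c_i\\b_i\end{pmatrix}^TM(Y)\begin{pmatrix}c_i\\b_i\end{pmatrix}.
\end{equation}
The quadratic form $Q_Y$ is positive semidefinite and depends affinely on $Y$.

\subsection{Estimates for the growth modulus}

We need three lemmas. Formulas for the second subderivative of the nuclear norm are known \cite{HKS24,LPS24}. We derive the version used here to keep the argument self-contained.

\begin{Lemma}[Second order expansion]\label{expand}
Let $W\in\CC$ and $\Gamma=\begin{pmatrix}0&0\\0&2C\Sigma^{-1}B\end{pmatrix}$. For every $Y\in\Delta$,
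\[
d^2g(X_0|Y)(W)=d^2g(X_0)(W|\Gamma)-\la Y,\Gamma\ra=Q_Y(W).
\]
\end{Lemma}

\begin{proof}
First let $H\in\R^{r\times r}$ be small. The polar decomposition $\Sigma+H=e^JP$, with $J$ skew-symmetric and $P\succ0$, depends smoothly on $H$. Comparing skew-symmetric parts gives
\[
J_{ij}=\frac{H_{ij}-H_{ji}}{\sigma_i+\sigma_j}+O(\|H\|^2).
\]
Expanding $\Tr(e^{-J}(\Sigma+H))$ and using $\Tr(J\Sigma)=0$, we obtain
\begin{equation}\label{square}
\begin{aligned}
\|\Sigma+H\|_*&=\Tr(\Sigma+H)-\Tr(JH)+\tfrac12\Tr(J^2\Sigma)+O(\|H\|^3)\\
&=\Tr(\Sigma+H)+\tfrac12\alpha(H)+O(\|H\|^3).
\end{aligned}
\end{equation}

Now let $W$ be an arbitrary small matrix, and write $O_3$ for $O(\|W\|^3)$. Put $G=\Sigma+A$, $E=CG^{-1}$, and $F=(G^{-1}B)^T$. Then $X_0+W=R+R'$ with
\[
R=\begin{pmatrix}I\\E\end{pmatrix}G\begin{pmatrix}I\\F\end{pmatrix}^T,\qquad R'=\begin{pmatrix}0&0\\0&D-CG^{-1}B\end{pmatrix}.
\]
The blocks
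\[
U_1=\begin{pmatrix}I\\E\end{pmatrix}(I+E^TE)^{-1/2},\qquad U_2=\begin{pmatrix}-E^T\\I\end{pmatrix}(I+EE^T)^{-1/2}
\]
form an orthogonal matrix. Define $V_1,V_2$ from $F$ in the same way. In these bases, the only nonzero block of $R$ is
\begin{equation}\label{Rblock}
U_1^TRV_1=(I+E^TE)^{1/2}G(I+F^TF)^{1/2}=\Sigma+A+\tfrac12\big(\Sigma^{-1}C^TC+BB^T\Sigma^{-1}\big)+O_3.
\end{equation}
Also $U_1^TR'V_1=O_3$ and $U_2^TR'V_2=D'+O_3$, where $D'=D-C\Sigma^{-1}B$.

The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Together with the triangle inequality for $R+R'$, this gives $\|X_0+W\|_*=\|R\|_*+\|D'\|_*+O_3$. Applying \eqref{square} to \eqref{Rblock}, we conclude that
\begin{equation}\label{exp}
\|X_0+W\|_*-\|X_0\|_*-\la Y,W\ra=\tfrac12Q_Y(W)+\big[\|D'\|_*-\la Z,D'\ra\big]+O_3.
\end{equation}
The bracket is nonnegative, so $d^2g(X_0|Y)\ge Q_Y$.

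Finally, let $W\in\CC$. Then $\|D\|_*-\la Z,D\ra=dg(X_0)(W)-\la Y,W\ra=0$. Hence the bracket vanishes when \eqref{exp} is applied to $tW+\frac12t^2\Gamma$ with $t>0$. This gives $d^2g(X_0)(W|\Gamma)-\la Y,\Gamma\ra\le Q_Y(W)$, and \eqref{par} completes the proof.
\end{proof}

The next lemma combines the usual trace inequality at an analytic center (see, e.g., \cite{BE93}) with the fact that differences of certificates have rank at most $n_1-q$.

\begin{Lemma}[The analytic center dominates all certificates]\label{center}
The convex problem
\begin{equation}\label{AC}
\max_{Y\in\Delta}\quad\sum_{i=q+1}^{n_1}\log\big(1-\sigma_i(Y)^2\big),
\end{equation}
with singular values in decreasing order, has a unique solution $Y_a$. Moreover,
\[
M(Y)\preceq(n_1-q+1)\,M(Y_a)\qquad\mbox{for all}\quad Y\in\Delta.
\]
If $Y\in\Delta$ and $p(Y)=q$, then $\Ker M(Y)=\Ker M(Y_a)$.
\end{Lemma}

\begin{proof}
The eigenvalues of $M(Y)$ are $1\pm\sigma_i(Y)$ for $r<i\le n_1$, together with $n_2-n_1$ ones. In particular, $\dim\Ker M(Y)=p(Y)-r$. Fix $Y^0\in\ri\Delta$ and put $N=\Ker M(Y^0)$. By the definition of $s(Y^0)$, we have $M(Y)\preceq s(Y^0)M(Y^0)$ on $\Delta$. Thus $N\subset\Ker M(Y)$ for all $Y\in\Delta$. It follows that $\dim N=q-r$ and that $\Ker M(Y)=N$ exactly when $p(Y)=q$.

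If $(c,b)\in N$, then $b=Z^Tc$ for every certificate. So the first components $c$ form a space of dimension $q-r$, on which all the matrices $Z^T$ agree. With $k=n_1-q$, this shows that
\begin{equation}\label{rk}
\rank(Y-Y')\le k\qquad\mbox{for all}\quad Y,Y'\in\Delta.
\end{equation}
If $k=0$, then $\Delta$ is a singleton and there is nothing more to prove.

Let $k\ge1$, and let $\widehat M(Y)$ be the restriction of $M(Y)$ to $N^\perp$. The map $\widehat M$ is affine and injective on $\Delta$, and $\widehat M(Y^0)\succ0$. The objective in \eqref{AC} equals $\log\det\widehat M(Y)-(q-r)\log2$. Hence it has a unique maximizer $Y_a$, and $\widehat M(Y_a)\succ0$.

For $Y\in\Delta$, consider
\[
H=\widehat M(Y_a)^{-1/2}\big(\widehat M(Y)-\widehat M(Y_a)\big)\widehat M(Y_a)^{-1/2}.
\]
We have $H\succeq-I$, and the optimality of $Y_a$ gives $\Tr H\le0$. The nonzero eigenvalues of $M(Y)-M(Y_a)$ are the nonzero numbers $\pm\sigma_i(Y-Y_a)$. By \eqref{rk} and Sylvester's law of inertia, $H$ has at most $k$ negative eigenvalues. Their sum is at least $-k$, so the positive eigenvalues sum to at most $k$. Therefore $I+H\preceq(k+1)I$, which is the claimed inequality.
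\end{proof}

The last lemma does not involve the nuclear norm. When the cone is a subspace, a bound of the same order follows from the Barvinok--Pataki rank bound \cite{B95,P98}. A critical cone need not be a subspace. Neither rank reduction nor rounding with random signs, as in \cite{NRT99}, preserves membership in a cone, so we use a sparse random sum with coefficients in $\{0,1\}$.

\begin{Lemma}[Minimax and maximin over a convex cone]\label{round}
Let $\CC\ne\{0\}$ be a closed convex cone in a Euclidean space. Let $\mathcal Q$ be a nonempty compact convex set of positive semidefinite quadratic forms, contained in a linear space $\mathcal V$ of quadratic forms of dimension at most $n$, where $n\ge1$. Then
\[
\min_{w\in\CC,\,\|w\|=1}\ \max_{Q\in\mathcal Q}Q(w)\ \le\ 6\sqrt{2n}\ \max_{Q\in\mathcal Q}\ \min_{w\in\CC,\,\|w\|=1}Q(w).
\]
\end{Lemma}

\begin{proof}
Denote the minimax by $\nu$ and the maximin by $\mu$. Each unit vector $w\in\CC$ defines a linear functional $Q\mapsto Q(w)$ on $\mathcal V$, and the convex hull of these functionals is compact. By the bilinear minimax theorem, some element of this hull is at most $\mu$ on all of $\mathcal Q$. Put $N=n+1$. Carath\'eodory's theorem gives $w_1,\dots,w_N\in\CC$ such that
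\[
\sum_j\|w_j\|^2=1\qquad\mbox{and}\qquad\sum_jQ(w_j)\le\mu\quad\mbox{for all }Q\in\mathcal Q.
\]

Define $G_Q\in\Sy^N_+$ by $t^TG_Qt=Q(\sum_jt_jw_j)$, and let $G_Q^\circ$ be its off-diagonal part. Then
\[
\|G^\circ_Q\|_F\le\|G_Q\|_F\le\Tr G_Q\le\mu.
\]
The matrices $G_Q^\circ$ span a space of dimension at most $n$. Let $(H_l)$ be an orthonormal basis of that space.

Let $\delta_1,\dots,\delta_N\in\{0,1\}$ be independent with mean $\theta=1/(1+\sqrt N)\le1/2$. Put
\[
w=\sum_j\delta_jw_j\in\CC,\qquad\eta=\delta-\theta\mathbf 1,\qquad\zeta=\Big(\sum_l(\eta^TH_l\eta)^2\Big)^{1/2}.
\]
We have $\eta_j^2\le(1-\theta)^2$, and $\eta^TG_Q^\circ\eta\le\mu\zeta$ by the Cauchy--Schwarz inequality. Hence, for every $Q\in\mathcal Q$,
\[
Q(w)\le2\eta^TG_Q\eta+2\theta^2\mathbf 1^TG_Q\mathbf 1\le2\mu\big[(1-\theta)^2+\zeta+\theta^2N\big].
\]
The right-hand side does not depend on $Q$, so it is an upper bound for $\nu\|w\|^2$.

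We now take expectations. First,
\[
\mathbb E\|w\|^2=\theta^2\Big\|\sum_jw_j\Big\|^2+\theta(1-\theta)\ge\theta(1-\theta).
\]
Next, each $H_l$ is symmetric with zero diagonal, and the products $\eta_i\eta_j$ with $i<j$ are orthogonal in $L^2$. Thus $\mathbb E(\eta^TH_l\eta)^2=2\theta^2(1-\theta)^2$, and $\mathbb E\zeta\le\theta(1-\theta)\sqrt{2n}$. Dividing by $\theta(1-\theta)$ and using $N\le2n$, we obtain
\[
\nu\le2\mu\Big[\frac{1-\theta}\theta+\sqrt{2n}+\frac{\theta N}{1-\theta}\Big]=2\mu\big[2\sqrt N+\sqrt{2n}\big]\le6\sqrt{2n}\,\mu.\qedhere
\]
\end{proof}

We can now state the main result of the paper.

\begin{Theorem}[Growth modulus from one dual certificate]\label{main}
Let $X_0\ne0$ be an optimal solution of \eqref{NNM}, and let $Y_a$ solve \eqref{AC}.
\begin{itemize}
\item[{\rm(i)}] The moduli are given by
\[
\kk=\min_{W\in\CC,\,\|W\|_F=1}\ \max_{Y\in\Delta}Q_Y(W),\qquad\kk(Y)=\min_{W\in\CC,\,\|W\|_F=1}Q_Y(W).
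\]
Moreover, $\kk(Y)>0$ if and only if $Y$ satisfies \eqref{test}.
\item[{\rm(ii)}] We have $\kk(Y_a)\le\kk\le(n_1-q+1)\,\kk(Y_a)$.
\item[{\rm(iii)}] Some $\overline Y\in\Delta$ satisfies $\kk(\overline Y)\le\kk\le6\sqrt{2(d+1)}\,\kk(\overline Y)\le6\sqrt{2m}\,\kk(\overline Y)$.
\end{itemize}
\end{Theorem}

\begin{proof}
The formula for $\kk(Y)$ follows from Lemma~\ref{expand}. For a unit vector $W\in\CC$, Lemma~\ref{parab} with $z=\Gamma$ gives $\kk\le\max_{Y\in\Delta}Q_Y(W)$. If $\kk<\infty$, then \eqref{low} provides a unit vector of $\CC$ for which the reverse inequality holds. This proves the formula for $\kk$.

By \eqref{ker}, $\kk(Y)>0$ means that $\CC\cap T_{N_\B(Y)}(X_0)=\{0\}$. Every $W\in\Ker\Phi\cap T_{N_\B(Y)}(X_0)$ has $d^2g(X_0|Y)(W)=0$, and hence $dg(X_0)(W)=\la Y,W\ra=0$. So $\CC$ may be replaced by $\Ker\Phi$ in this intersection, and (i) is proved.

Since $\alpha\ge0$, Lemma~\ref{center} and \eqref{Q} give $Q_Y\le(n_1-q+1)Q_{Y_a}$ for all $Y\in\Delta$. Together with (i), this proves (ii).

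The forms $Q_Y$ with $Y\in\Delta$ span a space of dimension at most $d+1\le m$. So (iii) follows from Lemma~\ref{round} when $\CC\ne\{0\}$. When $\CC=\{0\}$, all the moduli equal $+\infty$.
\end{proof}

\begin{Remark}[Comparison with the qualitative characterization]
Theorem~\ref{main} contains \cite[Theorem~5.2]{FNP23}. By (i) and (ii), $X_0$ is strong exactly when some certificate satisfies \eqref{test}, and then $Y_a$ does. If $p(Y)=q$, then $Q_Y$ and $Q_{Y_a}$ have the same zeros by Lemma~\ref{center}, so $Y$ may replace $Y_a$. The formulation with an intersection over $\Delta$ follows from \eqref{cap}. The minimax formula in (i) is an instance of the classical theory \cite{BS00,CDZ17}; the new assertions are (ii) and (iii).

Minimality of $p(Y)$ alone gives no estimate. Let $X_0=\Diag(1,0)$, and let $\Phi$ observe the diagonal of a $2\times2$ matrix, as in an example of \cite[Section~5]{FNP23}. The certificates are $Y=\Diag(1,z)$ with $|z|\le1$, and $Q_Y(W)=W_{12}^2+W_{21}^2-2zW_{12}W_{21}$. Every $|z|<1$ gives $p(Y)=q$, but $\kk(Y)=1-|z|$ can be arbitrarily small while $\kk=1$. Problem \eqref{AC} selects $z=0$.
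\end{Remark}

\begin{Remark}[Augmented Lagrangians]
For $Y\in\Delta$, the function $\|X\|_*-\la Y,X\ra+\frac\rho2\|\Phi X-M_0\|^2$ has growth modulus
\[
\min_{\|W\|_F=1}\big\{d^2g(X_0|Y)(W)+\rho\|\Phi W\|^2\big\}
\]
at $X_0$. By compactness and lower semicontinuity, this number increases to $\kk(Y)$ as $\rho\to\infty$. Theorem~\ref{main} thus bounds the growth that is lost when the constraint is replaced by a multiplier and a large quadratic penalty.
\end{Remark}

\subsection{Optimality of the constants}

\begin{Theorem}[The gap between minimax and maximin]\label{opt}
For every integer $k\ge1$ and every $\ve>0$, there is an instance of \eqref{NNM} with a solution $X_0$ of rank one such that $n_1-q=k$, $m=12k^2+5k$, $0<\kk<\infty$, and
\[
\kk\ge(k+1-\ve)\,\kk(Y)\qquad\mbox{for every}\quad Y\in\Delta.
\]
Hence no choice of certificate improves the constant in Theorem~\ref{main}(ii). Since $k+1>\sqrt{m/12}$, the order $\sqrt m$ in Theorem~\ref{main}(iii) is optimal as well.
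\end{Theorem}

\begin{proof}
Fix $\theta\in(0,\pi/2)$ and $\rho>0$, and put
\[
\tau=\theta/k,\qquad\beta=k-1+\cos\theta,\qquad a=2(1-\cos\theta),\qquad b=2\tau\sin\theta+\tau^2.
\]
For $t=(t',t'')\in\R^k\times\R^k$, set $x=t'+t''$, $y=t'-t''$, and $u=(\sqrt a\,x,\sqrt b\,y)\in\R^{2k}$. Take $n_1=3k+1$, $n_2=4k+1$, and $X_0=e_1e_1^T$. For $\gamma\in\R$, define
\[
W(t,\gamma)=\begin{pmatrix}-\mathbf 1^Tt-\beta\gamma&\rho u^T&x^T&\tau y^T\\ \rho u&\Diag t&0&0\\ x&0&\gamma I_k&0\end{pmatrix}.
\]
The row blocks have sizes $1,2k,k$, and the column blocks have sizes $1,2k,k,k$. These matrices form a subspace of dimension $2k+1$. Let $\Phi$ be a surjective linear map with this kernel, and let $M_0=\Phi X_0$. Then $m=n_1n_2-2k-1=12k^2+5k$.

We first identify $\Delta$ and $\CC$. A subgradient at $X_0$ is orthogonal to all $W(t,0)$ exactly when its first $2k+1$ diagonal entries equal $1$. Since its spectral norm is at most $1$, the other entries of those rows and columns then vanish. Adding orthogonality to $W(0,1)$, we find
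\[
\Delta=\left\{\begin{pmatrix}I_{2k+1}&0&0\\0&Z_1&Z_2\end{pmatrix}\ \middle|\ Z_1,Z_2\in\R^{k\times k},\ \|(Z_1\ Z_2)\|\le1,\ \Tr Z_1=\beta\right\}.
\]
As $0<\beta<k$, the choice $Z_1=(\beta/k)I$, $Z_2=0$ shows that $X_0$ is optimal and that $q=2k+1$. Furthermore,
\[
dg(X_0)(W(t,\gamma))=\|t\|_1-\mathbf 1^Tt+k|\gamma|-\beta\gamma,
\]
so $\CC=\{W(t,0)\mid t\ge0\}$. In particular, $\kk<\infty$. Formula \eqref{Q} gives
\begin{equation}\label{Qex}
Q_Y(W(t,0))=2x^T(I-Z_1)x-2\tau x^TZ_2y+\tau^2\|y\|^2.
\end{equation}
The map $t\mapsto u$ is invertible, so there is a constant $c_\theta>0$, independent of $\rho$, with
\begin{equation}\label{norm}
2\rho^2\|u\|^2\le\|W(t,0)\|_F^2\le(2\rho^2+c_\theta)\|u\|^2.
\end{equation}

Next we bound $\kk$ from below. Let $t\ge0$, so that $\|y\|\le\|x\|$. Write $x=\|x\|e$ and $y=\|y\|f$ with unit vectors $e,f$, and choose
\[
Z_1=I-(1-\cos\theta)ee^T,\qquad Z_2=-\sin\theta\,ef^T.
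\]
Then $Z_1Z_1^T+Z_2Z_2^T=I$ and $\Tr Z_1=\beta$, so these matrices define a certificate $Y$. For it,
\[
Q_Y(W(t,0))=a\|x\|^2+2\tau\sin\theta\,\|x\|\|y\|+\tau^2\|y\|^2\ge a\|x\|^2+b\|y\|^2=\|u\|^2.
\]
Theorem~\ref{main}(i) and \eqref{norm} yield $\kk\ge1/(2\rho^2+c_\theta)>0$.

Now let $Y\in\Delta$ be arbitrary. As $t$ runs over the $2k$ coordinate vectors, $(x,y)$ runs over the pairs $(e_i,\pm e_i)$, and $\|u\|^2=a+b$. The average of \eqref{Qex} over these pairs is $2-2\beta/k+\tau^2=a/k+\tau^2$. By \eqref{norm},
\[
\kk(Y)\le\frac{a/k+\tau^2}{2\rho^2(a+b)},\qquad\mbox{and so}\qquad
\kk\ge\frac{2\rho^2}{2\rho^2+c_\theta}\cdot\frac{a+b}{a/k+\tau^2}\,\kk(Y).
\]
Finally,
\[
\lim_{\theta\downarrow0}\frac{a+b}{a/k+\tau^2}=\frac{1+2/k+1/k^2}{1/k+1/k^2}=k+1.
\]
It suffices to take $\theta$ small and then $\rho$ large.
\end{proof}

We do not determine the best absolute constant in front of $\sqrt m$. Example~\ref{simplex} shows that no bound of order $\sqrt{\dim\Delta}$ holds for general second order regular convex costs.

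\section{Strong minima and exact recovery}

A unique solution of \eqref{NNM} need not be strong \cite[Example~5.11]{FNT21}. We show that this is exceptional for every operator.

Fix $\Phi$ and $1\le r\le n_1$. Let $\mathcal M_r$ be the manifold of matrices of rank $r$, and let $\mathbb T_X$ be its tangent space at $X$. In the coordinates \eqref{blocks}, this space is $\{W\mid D=0\}$. If $X=U\Sigma V^T$ is a compact SVD, put $\mathbb L_X=U\Sy^rV^T$; this space does not depend on the choice of the SVD.

We call $X\in\mathcal M_r$ \emph{unique} or \emph{strong} if it is such a solution of \eqref{NNM} with $M_0=\Phi X$. We call it \emph{sharp} if, for some $c>0$, we have $\|X+W\|_*-\|X\|_*\ge c\|W\|_F$ for all $W\in\Ker\Phi$. Let $\mathcal U_r$ and $\mathcal S_r$ be the sets of unique and strong matrices of rank $r$.

Let $\mathcal N_r$ be the set of $X\in\mathcal M_r$ that have a certificate $Y$ with $p(Y)=r$ and satisfy $\Ker\Phi\cap\mathbb L_X=\{0\}$. These are the Nondegenerate Source Condition and the Strict Restricted Injectivity of \cite{FNP23}. For such $Y$, formula \eqref{face} gives $T_{N_\B(Y)}(X)=\mathbb L_X$, so \eqref{test} holds. Thus $\mathcal N_r\subset\mathcal S_r\subset\mathcal U_r$. All three sets are semialgebraic by the Tarski--Seidenberg theorem.

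We use the following theorem of Asplund \cite{A63}. Let $P$ be a compact convex set with nonempty interior in an $n$-dimensional space, and let $1\le h\le n$. If $b\in P$ is not the center of an $h$-dimensional ball contained in $P$, then $b$ is a limit of points $b_j\in P\cap H_j$, where each $H_j$ is a supporting hyperplane with $\dim(P\cap H_j)\le h-1$.

\begin{Theorem}[Unique solutions are generically strong]\label{dense}
For every linear operator $\Phi$ and every $1\le r\le n_1$, the following hold.
\begin{itemize}
\item[{\rm(i)}] We have $\mathcal U_r\subset\cl\mathcal N_r$. In particular, $\mathcal S_r$ is dense in $\mathcal U_r$, and $\dim(\mathcal U_r\setminus\mathcal S_r)<\dim\mathcal U_r$ whenever $\mathcal U_r\ne\emptyset$.
\item[{\rm(ii)}] For all $X\in\mathcal M_r$ outside a semialgebraic set of dimension less than $\dim\mathcal M_r$, these four properties are equivalent: $X$ is unique; $X$ is strong; $X$ is sharp; $\Ker\Phi\cap\mathbb T_X=\{0\}$ and $X$ has a certificate $Y$ with $p(Y)=r$.
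\end{itemize}
\end{Theorem}

\begin{proof}
Let $X_0\in\mathcal U_r$ have compact SVD $U_0\Sigma V_0^T$. By scaling, we may assume $\|X_0\|_*=1$. Put $h=r(r+1)/2=\dim\mathbb L_{X_0}$. We begin with two observations.

(A) Suppose that $U,V$ have $p$ orthonormal columns and $X_0\in U\Sy^p_+V^T$. Diagonalizing the middle factor produces a compact SVD of $X_0$. Hence $\mathbb L_{X_0}\subset U\Sy^pV^T$, and $X_0+tW\in U\Sy_+^pV^T$ for each $W\in\mathbb L_{X_0}$ and all small $|t|$.

(B) Suppose that $Y$ is a certificate of $X_0$, $X\in N_\B(Y)$, and $\Phi X=\Phi X_0$. Then $\|X\|_*=\la Y,X\ra=\la Y,X_0\ra=1$, so $X=X_0$ by uniqueness.

Applying (A) and (B) with any certificate shows that $\Phi$ is injective on $\mathbb L_{X_0}$. In particular, $h\le\dim\Img\Phi$.

Let $P$ be the image under $\Phi$ of the nuclear unit ball. It is a compact convex subset of $\Img\Phi$ with $0$ in its interior relative to that space. Suppose that $\Phi X_0$ is the midpoint of $\Phi X'$ and $\Phi X''$, where $\|X'\|_*,\|X''\|_*\le1$. Uniqueness gives $X_0=(X'+X'')/2$, which forces $\la U_0V_0^T,X'\ra=\la U_0V_0^T,X''\ra=1$. By \eqref{face}, both matrices lie in $\mathbb L_{X_0}$. So all segments of $P$ centered at $\Phi X_0$ lie in one affine space of dimension $h-1$, and Asplund's theorem applies to $b=\Phi X_0$.

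Write the resulting hyperplanes as $H_j=\{\la\lambda_j,\cdot\ra=1\}$ and put $Y_j=\Phi^*\lambda_j$. Then $\|Y_j\|=1$. By \eqref{face}, we have $N_\B(Y_j)=U_j\Sy_+^{p_j}V_j^T$ with $p_j=p(Y_j)$, and
\[
P\cap H_j=\Phi\big(\{U_jSV_j^T\mid S\succeq0,\ \Tr S=1\}\big).
\]
Taking linear spans gives
\begin{equation}\label{dimj}
\dim\Phi\big(U_j\Sy^{p_j}V_j^T\big)\le h.
\end{equation}
Choose $X_j\in N_\B(Y_j)$ with $\|X_j\|_*=1$ and $\Phi X_j=b_j$. Uniqueness implies $X_j\to X_0$. Passing to a subsequence, we may assume that $p_j=p$ and $(U_j,V_j,Y_j)\to(U,V,Y)$. Then $X_0\in U\Sy^p_+V^T\subset N_\B(Y)$. Hence $p\ge r$, and $Y$ is a certificate of $X_0$.

The rank of a linear map is lower semicontinuous, so \eqref{dimj} gives $\dim\Phi(U\Sy^pV^T)\le h$. By (A) and the injectivity of $\Phi$ on $\mathbb L_{X_0}$, it follows that $\Phi(U\Sy^pV^T)=\Phi(\mathbb L_{X_0})$. Pick $W\in\mathbb L_{X_0}$ with $\Phi W=\Phi(UV^T)$. For small $t>0$, observation (A) gives $X_0-tW+tUV^T\in N_\B(Y)$, and (B) then gives $UV^T=W$. Therefore $p=r$ and $U\Sy^rV^T=\mathbb L_{X_0}$.

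For large $j$, the matrix $X_j$ thus has rank $r=p(Y_j)$, and $\Phi$ is injective on $\mathbb L_{X_j}=U_j\Sy^rV_j^T$. This means $X_j\in\mathcal N_r$, and so $\mathcal U_r\subset\cl\mathcal N_r$. Every nonempty semialgebraic set $\mathcal A$ satisfies $\dim(\cl\mathcal A\setminus\mathcal A)<\dim\mathcal A$ \cite[Proposition~2.8.13]{BCR98}. Hence $\dim(\mathcal U_r\setminus\mathcal N_r)<\dim\mathcal U_r$, which proves (i).

To prove (ii), consider the semialgebraic set $\mathcal Z=\{X\in\mathcal U_r\mid\Ker\Phi\cap\mathbb T_X\ne\{0\}\}$. If it had full dimension, it would contain a nonempty open subset of $\mathcal M_r$ on which $\Phi|_{\mathcal M_r}$ has constant rank less than $\dim\mathcal M_r$. By the constant rank theorem, $\Phi$ would not be injective there. This is impossible, since $\Phi$ is injective on $\mathcal U_r$. So $\mathcal Z\cup(\mathcal U_r\setminus\mathcal N_r)$ has dimension less than $\dim\mathcal M_r$.

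Outside this set, uniqueness implies the fourth property in (ii). That property implies sharpness, as is known \cite{FNT21}. Indeed, a critical direction satisfies $\|D\|_*=\la Z,D\ra$ with $\|Z\|<1$, so it lies in $\Ker\Phi\cap\mathbb T_X=\{0\}$. Hence $dg(X)(W)\ge c\|W\|_F$ on $\Ker\Phi$ for some $c>0$, and sharpness follows by convexity. Sharp solutions are strong, and strong solutions are unique.
\end{proof}

\begin{Remark}
The idea of applying Asplund's theorem to a linear image of a convex set of matrices comes from Gortler and Thurston \cite{GT14}. They used it to obtain stress matrices of maximal rank for generic universally rigid frameworks, with a related statement on strict complementarity in semidefinite programming. Part (ii) is a nuclear norm counterpart of their result. Part (i) applies at every unique solution and remains informative when $\mathcal U_r$ has lower dimension than $\mathcal M_r$, as happens whenever $m<r(n_1+n_2-r)$. The equivalence of uniqueness and strong minima was obtained in \cite{FNP24} under the Nondegenerate Source Condition. Part (i) shows that this condition holds generically on $\mathcal U_r$.
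\end{Remark}

\begin{Remark}[Random instances]
Let $X_0=FH^T$, where the pair $(F,H)\in\R^{n_1\times r}\times\R^{n_2\times r}$ has a density and is independent of $\Phi$. The product map is a submersion from the pairs of full rank onto $\mathcal M_r$. So, by Theorem~\ref{dense}(ii), the probability that $X_0$ is unique but not sharp is zero. In \cite[Section~6]{FNP23}, instances are classified as strong but not sharp by using a tolerance window around the critical value $1$ of a source coefficient. For continuously distributed factors, any exactly recovered instances in that class are almost surely sharp, with a coefficient close to $1$.
\end{Remark}

\end{document}
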